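# The spectrum of the conditional covariance matrix of an autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(Y_t)$ be a linear autoregression with i.i.d. innovations and let $\boldsymbol X=(Y_{-1},\dots,Y_{-p})$. We study the matrix $\operatorname{Cov}(\mathbb E[\boldsymbol X\mid Y_0])$ of sliced inverse regression as the number of lags grows. The model has a single index, but the matrix has rank one only for Gaussian innovations. For any other law with all moments the rank is unbounded, whereas finitely many moments allow every finite rank. For smooth innovations with nondegenerate cumulants, the $n$-th eigenvalue is $\rho^{(q+o(1))n^2}$. Here $\rho$ is the spectral radius of the autoregression, and $q=2$ for symmetric laws and $q=1$ otherwise. Under a finite smoothness $\beta$ we prove an upper bound with $q\beta/(q+\beta)$ in place of $q$, and we show that it is attained for every $\beta>0$.

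## 1. Introduction

Dimension reduction describes a response $Y\in\mathbb R$ through a few linear combinations of a vector $\boldsymbol X\in\mathbb R^p$. The model of Li (1991) is
$$Y=\varphi(\nu_1^\top\boldsymbol X,\dots,\nu_k^\top\boldsymbol X,\varepsilon),\tag{1}$$
and sliced inverse regression (SIR) reads the directions $\nu_i$ from the matrix
$$\Sigma=\operatorname{Cov}(\mathbb E[\boldsymbol X\mid Y]).$$
If the law of $\boldsymbol X$ satisfies a linearity condition, the rank of $\Sigma$ is at most $k$. For this reason $k$ is selected by counting eigenvalues.

Loubes, Marteau and Solís (2013) estimate $\Sigma$ for large $p$ by banding the kernel estimator of Zhu and Fang (1996). Their application, which follows Becker and Fried (2003), is a time series whose past values are placed in $\boldsymbol X$. It brings together two different pictures of $\Sigma$. Model (1) suggests a small rank, while their banding class consists of positive definite matrices. Neither can simply be assumed, because the model itself generates the law of the lagged covariates. We therefore ask: *what are the rank and the eigenvalues of $\Sigma$ for an autoregression?*

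The closest results concern prediction in reversed time. Rosenblatt (1995) used characteristic functions and cumulants to show that non-Gaussian autoregressions which are not minimum phase have nonlinear best predictors. Cambanis and Fakhre-Zakeri (1996) proved that, under finite variance, the reversed-time predictor is linear only for Gaussian innovations. Within SIR, Matilainen et al. (2017) work with one matrix per lag. Huang, Tian and Lin (2023) show that the last nonzero eigenvalue is typically exponentially small in $k$ when the covariates are Gaussian. These works do not determine the dimension or the geometry of the space spanned by all the reversed-time predictors, and we know of none that does.

Our aim is to describe this space. We first show that a non-Gaussian autoregression of order one, with all moments, has a positive definite $\Sigma$ for every $p$. We then show that the eigenvalues decay like $e^{-cn^2}$, and we identify $c$. As a consequence, the number of eigenvalues above a threshold $t$ grows like $\sqrt{\log(1/t)}$, although the true number of directions is one.

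Section 2 expresses $\Sigma$ in terms of the innovations. Section 3 contains the assumptions and the theorems, and Section 4 applies them to SIR. Section 5 concludes. The proofs are in Section 6.

## 2. Methodology for the lagged conditional covariance

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d. copies of a centered variable $\varepsilon$ with variance $v\in(0,\infty)$, and let
$$Y_t=\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad a_0=1.$$
A causal autoregression of order $d$ has this form, and it satisfies (1) with $k=1$ when $p\ge d$. The AR(1) process $Y_t=\tau Y_{t-1}+\varepsilon_t$, with $0<|\tau|<1$, has $a_j=\tau^j$.

Put $R_i=\mathbb E[Y_{-i}\mid Y_0]$ and
$$\Sigma_p=(\sigma_{ij})_{1\le i,j\le p},\qquad \sigma_{ij}=\mathbb E[R_iR_j].$$
By interlacing, the $n$-th largest eigenvalue $\lambda_n(\Sigma_p)$ is nondecreasing in $p$. We study
$$\lambda_n=\lim_{p\to\infty}\lambda_n(\Sigma_p),\qquad \operatorname{rank}\Sigma=\sup_p\operatorname{rank}\Sigma_p .$$

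It is convenient to regress the innovations instead of the lags. Write $\|\cdot\|$ for the norm of $L^2(\mathbb P)$ and $|c|$ for the norm of $c=(c_j)_{j\ge1}\in\ell^2$. Define
$$U_j=\mathbb E[\varepsilon_{-j}\mid Y_0],\qquad \mathcal Uc=\sum_{j\ge1}c_jU_j,\qquad s_n=\sup_{\dim E=n}\ \inf_{c\in E,\,|c|=1}\|\mathcal Uc\|.$$
Lemma 1 shows that $\lambda_n$ and $s_n^2$ are comparable.

Let $M(z)=\mathbb Ee^{z\varepsilon}$, $K=\log M$ and $M_Y(z)=\mathbb Ee^{zY_0}$. Independence gives $\mathbb E[U_je^{zY_0}]=K'(a_jz)M_Y(z)$, the identity on which the literature on reversed-time prediction rests. Hence
$$\mathbb E[(\mathcal Uc)\,e^{zY_0}]=F_c(z)M_Y(z),\qquad F_c(z)=\sum_{j\ge1}c_jK'(a_jz).\tag{2}$$
This always holds for imaginary $z$ near $0$. When the cumulants $\kappa_s$ of $\varepsilon$ exist, we denote the Taylor coefficients of $K'$ by $g_s=\kappa_{s+1}/s!$.

Finally, set $q=2$ if $\varepsilon$ is symmetric and $q=1$ otherwise. Then $g_s=0$ unless $s=1+ql$ for some integer $l\ge0$.

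## 3. Main theoretical results

### 3.1 Assumptions

The letter $C$ denotes positive constants that may change from line to line. The first assumption is in force throughout.

**Assumption 1.** The sequence $(a_j)$ is absolutely summable and has infinitely many nonzero terms. The series $\sum_ja_jz^j$ has no zero in the closed unit disc.

Every causal autoregression of order at least one satisfies it. The eigenvalue asymptotics require more.

**Assumption 2.** For some $0<\rho<1$ and $A\ne0$,
$$a_j=\rho^j\big(A\cos(j\omega+\vartheta)+o(1)\big),$$
where either $\omega/\pi$ is irrational, or $\omega\in\{0,\pi\}$ and $\vartheta=0$. We put $\chi=\log(1/\rho)$.

This covers a simple dominant real root, and a simple dominant conjugate pair whose argument is an irrational multiple of $\pi$. Thus it covers every AR(1) process, and Lebesgue-almost every causal autoregression of each order.

**Assumption 3.** The law of $\varepsilon$ satisfies a Poincaré inequality: $\operatorname{Var}u(\varepsilon)\le C_P\,\mathbb E\,u'(\varepsilon)^2$ for all $C^1$ functions $u$ with $u(\varepsilon)\in L^2$.

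It is classical that this inequality implies an exponential moment and is preserved by independent sums. It holds for log-concave laws, and for all gamma laws by the criterion of Muckenhoupt (1972).

**Assumption 4.** The function $M$ is finite near $0$, and $|g_{1+ql}|\ge e^{-o(l^2)}$ as $l\to\infty$.

**Remark 1.** Assumption 4 holds for every non-Gaussian infinitely divisible law with an exponential moment that is symmetric or has jumps of one sign. Indeed, its cumulants of order at least three are the moments of its Lévy measure.

We measure smoothness with the higher-order information numbers of Bhattacharyya (1946). For a real random variable $Z$, let
$$I_r(Z)=\sup_h\frac{(\mathbb E\,h^{(r)}(Z))^2}{\mathbb E\,h(Z)^2},$$
where $h$ ranges over the set $C_b^\infty$ of smooth functions that are bounded together with all their derivatives. If $Z$ has a sufficiently smooth density $f$, then $I_r(Z)=\int(f^{(r)})^2/f$. In particular, $I_1$ is the Fisher information. Put $S_m=\sum_{0\le j<m}a_j\varepsilon_{-j}$.

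**Definition 1.** Under Assumption 2, the process has *smoothness* $\beta\in(0,\infty]$ if, for every $0<\beta'<\beta$ and all large $r$,
$$\max_{s\le r}I_s\big(S_{\lceil r/\beta'\rceil}\big)\le\exp(\chi r^2/\beta').$$

**Remark 2.** The definition says that each innovation contributes $\beta$ derivatives. By Lemma 3, the process has smoothness $b$ if $I_1(\varepsilon),\dots,I_b(\varepsilon)$ are finite, and smoothness $\infty$ if all the $I_s(\varepsilon)$ are finite. A sum of three independent variables with densities of bounded variation has finite Fisher information (Bobkov, Chistyakov and Götze, 2014). Hence, again by Lemma 3, an AR(1) process whose innovation density has bounded variation has smoothness $1/3$.

### 3.2 Rank of the conditional matrix

**Theorem 1.**

1. We have $\operatorname{rank}\Sigma=1$ if and only if $\varepsilon$ is Gaussian.
2. If $\varepsilon$ has all moments and is not Gaussian, then $\operatorname{rank}\Sigma=\infty$. If moreover the numbers $|a_j|$, $j\ge1$, are distinct and nonzero, then $\Sigma_p$ is positive definite for every $p$.
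3. For all integers $k\ge2$ and $L\ge2$, there is a symmetric law with $\mathbb E|\varepsilon|^L<\infty$ such that $\operatorname{rank}\Sigma=k$ for every sequence $(a_j)$ satisfying Assumption 1.

Part 1 is close to the linearity theorems cited above and is included for completeness. Part 2 shows that, with all moments, the rank jumps from one to infinity. Part 3 shows that no finite moment condition gives this dichotomy. Its laws are of the kind used by Linnik in the study of identically distributed linear forms (Kagan, Linnik and Rao, 1973, Chapter 2).

### 3.3 Rate of decay for the eigenvalues

**Theorem 2.** Suppose that Assumption 2 holds.

1. If Assumption 3 holds and the process has smoothness $\beta$, then
$$\limsup_{n\to\infty}\frac{\log\lambda_n}{n^2}\le-\frac{\chi}{1/q+1/\beta}.$$
2. If Assumption 4 holds, then
$$\liminf_{n\to\infty}\frac{\log\lambda_n}{n^2}\ge-q\chi .$$
3. For an AR(1) process, $\liminf n^{-2}\log\lambda_n>-\infty$ whenever $\varepsilon$ is not Gaussian and $\mathbb E\exp(|\varepsilon|^{1+\eta})<\infty$ for some $\eta>0$.

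In particular, under Assumptions 2–4, if all the $I_s(\varepsilon)$ are finite, then
$$\lambda_n=\rho^{(q+o(1))n^2}.$$

In the smooth case, the exponent thus depends on the innovation law only through its symmetry. Part 3 requires no condition on the cumulants. Together with part 1 and Remark 2, it gives $-\log\lambda_n\asymp n^2$ for every AR(1) process with bounded log-concave innovations.

For finite $\beta$, parts 1 and 2 do not match. The next theorem shows that the dependence on $\beta$ in part 1 is sharp, for every $\beta$ and both values of $q$.

**Theorem 3.** Let $Y_t=\rho Y_{t-1}+\varepsilon_t$ with $0<\rho<1$. Let $G,G'$ be independent gamma variables of shape $\alpha>0$ and unit scale. Consider the two cases

- $\varepsilon=G-\alpha$, with $q=1$ and $\beta=\alpha/2$;
- $\varepsilon=G-G'$, with $q=2$ and $\beta=2\alpha$.

In each case the process has smoothness $\beta$, and
$$\lim_{n\to\infty}\frac{\log\lambda_n}{n^2}=-\frac{\chi}{1/q+1/\beta}.\tag{3}$$

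Table 1 lists some examples. The Gumbel and logistic laws are log-concave and have all the $I_s$ finite. Their nonzero coefficients are $g_s=\zeta(s+1)$ and $g_s=2\zeta(s+1)$, respectively, so Theorem 2 applies to them.

| Centered innovation | $q$ | $\beta$ | $\lim\ \log\lambda_n/(n^2\log\rho)$ |
|---|---|---|---|
| Exponential | 1 | $1/2$ | $1/3$ |
| Gamma of shape $\alpha$ | 1 | $\alpha/2$ | $\alpha/(\alpha+2)$ |
| Gumbel | 1 | $\infty$ | $1$ |
| Laplace | 2 | $2$ | $1$ |
| Logistic | 2 | $\infty$ | $2$ |

*Table 1. Decay of the eigenvalues for $Y_t=\rho Y_{t-1}+\varepsilon_t$.*

## 4. Consequences for sliced inverse regression in time series

A common rule selects the number of directions by counting the eigenvalues of an estimator that exceed a threshold. The threshold tends to zero more slowly than the estimation error. For a non-Gaussian autoregression, this count diverges at an explicit speed.

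**Corollary 1.** Suppose that Assumptions 2–4 hold with $\beta=\infty$, or that the process is as in Theorem 3. As the sample size grows, let $t\to0$ and $p/\log(1/t)\to\infty$. Let $\hat\Sigma$ be any symmetric estimator with $\|\hat\Sigma-\Sigma_p\|_{\mathrm{op}}=o_{\mathbb P}(t)$. Then the number $\hat k$ of its eigenvalues above $t$ satisfies
$$\hat k=(1+o_{\mathbb P}(1))\sqrt{\Big(\frac1q+\frac1\beta\Big)\frac{\log(1/t)}{\log(1/\rho)}}.$$

The extra directions belong to the population matrix, so a better estimator does not remove them. Neither does standardization by $\operatorname{Cov}(\boldsymbol X)$, whose eigenvalues are bounded above and below by Assumption 1.

Exogenous covariates do not remove them either. Let $Y_t=\tau Y_{t-1}+\psi(Z_t,e_t)$ with i.i.d. pairs $(Z_t,e_t)$. After centering, this is an AR(1) process. Its $\Sigma_p$ is a principal submatrix of the matrix built from the lags of both $Y$ and $Z$. By interlacing, our lower bounds apply to the larger matrix whenever $\psi(Z_t,e_t)$ satisfies their hypotheses. This can happen with Gaussian $Z_t$ and a nonlinear link.

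The results also describe how $\Sigma_p$ sits in the class of Loubes, Marteau and Solís. For the AR(1) processes covered by Corollary 1, it is positive definite, and the proof of the corollary gives $|\sigma_{ij}|\le C\rho^{i+j}$. It is therefore bandable. Unlike an autocovariance matrix, however, it also decays along its diagonal, and its smallest eigenvalue is at most $e^{-p^2/C}$ for large $p$.

## 5. Conclusion

For an autoregression, the rank of the conditional covariance matrix reflects the law of the innovations rather than the number of indices. With all moments, it is either one or infinite. In the latter case, under our regularity conditions, the logarithms of the eigenvalues are of order $-n^2$.

We obtained the exact constant for smooth laws with nondegenerate cumulants, and for two families that cover every finite smoothness. For other laws of finite smoothness, such as the uniform law, we have only two-sided bounds, and the constant remains open.

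## 6. Appendix

### 6.1 Technical lemmas

**Lemma 1.** We have $C^{-1}s_n^2\le\lambda_n\le Cs_n^2$ for all $n$. In particular, $\operatorname{rank}\Sigma=\dim\operatorname{span}\{U_j:j\ge1\}$.

**Lemma 2.** Under Assumption 2, for every $0<\delta<1$ there is a set $J$ of positive integers, of natural density at least $1-\delta$, with the following property. Writing $x_j=a_j^q$, for distinct $i,j\in J$,
$$|a_j|\ge C^{-1}\rho^j,\qquad |x_i-x_j|\ge C^{-1}\rho^{q\min(i,j)}.\tag{4}$$
For an AR(1) process one can take $J=\{1,2,\dots\}$.

**Lemma 3.** Suppose that Assumption 2 holds, and let $b,l\ge1$ be integers. If $I_s(\varepsilon)<\infty$ for $s\le b$, the process has smoothness $b$. If the process is AR(1) and $I_s(S_l)<\infty$ for $s\le b$, it has smoothness $b/l$.

The next lemma is an $L^2$ form of the cumulant expansion of Barbour (1986).

**Lemma 4.** Suppose that Assumption 3 holds and that $I_s(S_m)<\infty$ for $s\le r$. There are $H_1,\dots,H_r\in L^2(\sigma(Y_0))$ such that, for every $j\ge m$,
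$$\Big\|U_j-\sum_{1\le s<r}g_sa_j^sH_s\Big\|\le\big(v\,C_P^{\,r}\,I_r(S_m)\big)^{1/2}|a_j|^r .$$

**Lemma 5.** Suppose that $M$ is finite near $0$. Fix $L\ge1$ and a sufficiently short segment $\Delta=[0,z_0]\subset\mathbb C$ with $z_0\ne0$.

1. For $|c|=1$, $N\ge2$ and $1\le s\le LN$,
$$\Big|g_s\sum_jc_ja_j^s\Big|\le e^{CN\log N}\Big(\sup_\Delta|F_c|+2^{-N^3}\Big).$$
2. Suppose also that Assumptions 2 and 4 hold, and let $j_1<\dots<j_N$ be the first $N$ elements of $J$. Uniformly over $c$ supported on these indices,
$$\sup_\Delta|F_c|\ge|c|\exp\Big(-q\chi\sum_{i\le N}j_i-o(N^2)\Big).$$

### 6.2 Proofs of theorems and lemmas

#### Proof of Theorem 1

By Lemma 1, we must find the dimension of the span of the $U_j$. Note that $\mathbb E[U_jY_0]=va_j$, so this dimension is at least one.

**Part 1.** For Gaussian innovations, each $U_j$ is a multiple of $Y_0$. Conversely, suppose that the dimension is one, and fix $i\ge1$ with $a_i\ne0$. Taking inner products with $Y_0$ shows that $U_j=(a_j/a_i)U_i$. By (2),
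$$K'(a_iz)/a_i=K'(a_jz)/a_j$$
for small imaginary $z$ and every $j\ge1$ with $a_j\neq0$. As $j\to\infty$, the right side tends to $vz$. Hence the characteristic function of $\varepsilon$ is Gaussian near $0$. So $\varepsilon$ has Gaussian moments, and is therefore Gaussian.

**Part 2.** By the theorem of Marcinkiewicz (1939), a law with all moments and only finitely many nonzero cumulants is Gaussian. So $g_s\ne0$ for infinitely many $s$.

Let $J_0$ be a set of positive indices on which the $|a_j|$ are distinct and nonzero. Suppose that $\mathcal Uc=0$ for some nonzero $c\in\ell^2$ supported on $J_0$. By (2), $F_c$ vanishes on an imaginary segment around $0$. We may differentiate term by term, since $\sum_j|c_j||a_j|^s<\infty$ for $s\ge1$. We get
$$\sum_jc_ja_j^s=0\quad\text{for infinitely many }s.$$
Let $i$ maximize $|a_j|$ on the support of $c$. By dominated convergence, $\sum_jc_j(a_j/a_i)^s\to c_i\ne0$, a contradiction.

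Thus $\mathcal U$ is injective on $\ell^2(J_0)$. Assumption 1 allows an infinite $J_0$, which gives the first claim. If $J_0$ contains all positive integers, then $\mathcal U$ is injective, and (8) below shows that $\Sigma_p$ is positive definite.

**Part 3.** Let $\gamma\in(4L,4L+2)$. We first show that $\exp(-u^2/2-|\eta u|^\gamma)$ is a characteristic function for small $\eta>0$.

Let $w$ be the inverse Fourier transform of $e^{-|u|^\gamma}$. It is real, even and bounded. By Pólya (1923),
$$|y|^{\gamma+1}w(y)\longrightarrow\pi^{-1}\Gamma(\gamma+1)\sin(\pi\gamma/2)\qquad(|y|\to\infty),$$
and this limit is positive for our $\gamma$. So $w$ is integrable, with integral one. Choose $y_0$ such that $\int_{-y_0}^{y_0}w\ge1/2$ and $w(y)\ge C^{-1}|y|^{-\gamma-1}$ for $|y|\ge y_0$. We must check that
$$\int e^{-(x-\eta y)^2/2}w(y)\,dy\ge0\quad\text{for all }x.$$

The range $|y|>y_0$ contributes a nonnegative amount. The range $|y|\le y_0$ contributes
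$$e^{-x^2/2}\int_{-y_0}^{y_0}e^{\eta xy-\eta^2y^2/2}w(y)\,dy .$$
This is positive when $\eta\le\eta_0$ and $\eta|x|\le\eta_0$, for a small constant $\eta_0$.

Now let $|x|>\eta_0/\eta$, with $\eta$ small. The range $|y|\le y_0$ contributes at least $-Ce^{-(|x|-1)^2/2}$. The range $|x-\eta y|\le1$ contributes at least a constant times $\eta^\gamma|x|^{-\gamma-1}$, hence at least $C^{-1}|x|^{-2\gamma-1}$. The latter dominates, because $|x|>\eta_0/\eta$ is large. This proves positivity. The resulting law has all moments of order less than $\gamma$.

Take distinct $\gamma_1,\dots,\gamma_{k-1}\in(4L,4L+2)$, convolve the corresponding laws, and put $\gamma_0=2$. The characteristic function of $\varepsilon$ is then $\exp(-\sum_{i=0}^{k-1}b_i|u|^{\gamma_i})$ with all $b_i>0$. It has no zero, so (2) holds on the whole imaginary axis.

The map $U\mapsto\mathbb E[Ue^{\mathrm iuY_0}]/M_Y(\mathrm iu)$ is linear and injective on $L^2(\sigma(Y_0))$. Up to a fixed factor, it sends $U_j$ to
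$$\sum_{i=0}^{k-1}b_i\gamma_i\,\operatorname{sgn}(a_j)|a_j|^{\gamma_i-1}\,\operatorname{sgn}(u)|u|^{\gamma_i-1}.$$
The $k$ functions of $u$ are linearly independent. So are the $k$ sequences in $j$, since $a_j\to0$ with infinitely many nonzero terms. The span therefore has dimension $k$. ∎

#### Proof of Theorem 2

**Part 1.** Fix $0<\beta'<\beta$ and $0<\delta<1$, and take $J$ from Lemma 2. For large $N$, put
$$r=1+qN,\qquad m=\lceil r/\beta'\rceil,\qquad B=\exp\big(\chi r^2/(2\beta')\big).$$
The first $m$ innovations will supply $r$ derivatives, and $N$ further lags will serve as interpolation nodes.

*Step 1: expansion.* Recall that $g_s=0$ unless $s=1+ql$. By Lemma 4, there is a polynomial $P$ of degree less than $N$, with coefficients in $L^2$, such that
$$U_j=a_j\big(P(x_j)+E_j\big),\qquad\|E_j\|\le C^NB|x_j|^N\qquad(j\ge m).\tag{5}$$
If $a_j=0$, then $U_j=0$ and we take $E_j=0$.

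*Step 2: interpolation.* Let $j_1<\dots<j_N$ be the first $N$ elements of $J\cap[m,\infty)$. Then
$$j_i\ge m+i-1,\qquad j_N\le N\Big(\frac q{\beta'}+\frac1{1-\delta}\Big)+o(N).$$
Let $\ell_1,\dots,\ell_N$ be the Lagrange polynomials of the nodes $x_{j_1},\dots,x_{j_N}$. Since $\deg P<N$, (5) gives, for $j>j_N$,
$$U_j-a_j\sum_k\ell_k(x_j)\frac{U_{j_k}}{a_{j_k}}=a_j\Big(E_j-\sum_k\ell_k(x_j)E_{j_k}\Big).$$
For $j>j_N$, both $|x_j|$ and $|x_j-x_{j_i}|$ are at most $C\rho^{qj_i}$. By (4), $|x_{j_k}|\le C|x_{j_k}-x_{j_i}|$ for $i\ne k$. Therefore
$$|\ell_k(x_j)|\,|x_{j_k}|^N=|x_{j_k}|\prod_{i\ne k}\frac{|x_j-x_{j_i}|\,|x_{j_k}|}{|x_{j_k}-x_{j_i}|}\le C^N\prod_{i\le N}\rho^{qj_i},$$
and $|x_j|^N$ obeys the same bound. Hence the distance from $U_j$ to $V=\operatorname{span}(U_1,\dots,U_{j_N})$ is at most
$$|a_j|\,C^NB\exp\big(-q\chi(mN+N^2/2)\big).$$

*Step 3: final bound.* Every subspace of $\ell^2$ of dimension $j_N+1$ contains a unit vector $c$ with $\mathcal Uc\perp V$. For this $c$, the Cauchy–Schwarz inequality gives $\|\mathcal Uc\|^2\le\sum_{j>j_N}\operatorname{dist}(U_j,V)^2$. As $\sum a_j^2<\infty$ and $m=qN/\beta'+O(1)$, we obtain
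$$\log s_{j_N+1}^2\le\frac{\chi q^2N^2}{\beta'}-q\chi\Big(\frac{2qN^2}{\beta'}+N^2\Big)+O(N)=-q\chi\Big(1+\frac q{\beta'}\Big)N^2+O(N).$$
Given $n$, choose the largest $N$ with $j_N<n$. Monotonicity of $s_n$ and Lemma 1 yield
$$\limsup_n\frac{\log\lambda_n}{n^2}\le-\frac{q\chi(1+q/\beta')}{\big(q/\beta'+1/(1-\delta)\big)^2}.$$
It remains to let $\delta\to0$ and $\beta'\to\beta$.

**Part 2.** Choose an imaginary segment $\Delta$ on which $|M_Y|\ge1/2$. By (2), $\sup_\Delta|F_c|\le2\|\mathcal Uc\|$. The first $n$ elements of $J$ have sum at most $n^2/(2(1-\delta))+o(n^2)$. Lemma 5(2) then gives
$$\log s_n^2\ge-\frac{q\chi n^2}{1-\delta}-o(n^2).$$
Apply Lemma 1 and let $\delta\to0$.

**Part 3.** The function $M$ is entire of finite order. If it had no zero, it would be the exponential of a polynomial by Hadamard's theorem, and $\varepsilon$ would be Gaussian by Marcinkiewicz's theorem.

Let $z_1,\dots,z_D$ be its distinct zeros of smallest modulus $R$, with multiplicities $m_i$. Since $K'=M'/M$, there is $R'>R$ such that
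$$g_s=-\sum_{i\le D}m_iz_i^{-s-1}+O(R'^{-s}).$$
The Vandermonde matrix of the $z_i^{-1}$ is invertible. Hence any $D$ consecutive large integers include an $s$ with $|g_s|\ge C^{-1}R^{-s}$. Choose such integers $r_1<\dots<r_n\le Cn$.

Let $c$ be a unit vector supported on $\{1,\dots,n\}$, and put $P(x)=\sum_jc_jx^{j-1}$. Since $a_j=\tau^j$, we have $\sum_jc_ja_j^s=\tau^sP(\tau^s)$. Lemma 5(1), with $\Delta$ as in part 2, gives
$$|P(\tau^{r_k})|\le e^{Cn\log n}\big(\|\mathcal Uc\|+2^{-n^3}\big)\qquad(k\le n).$$
Moreover $|\tau^{r_k}-\tau^{r_i}|\ge(1-\rho)\rho^{r_i}$ for $i\ne k$. Lagrange's formula thus bounds every coefficient of $P$ by $e^{Cn^2}(\|\mathcal Uc\|+2^{-n^3})$. As $|c|=1$, we get $s_n\ge e^{-Cn^2}$ for large $n$. ∎

#### Proof of Theorem 3

In the two cases we have, respectively,
$$K'(z)=\frac{\alpha z}{1-z}\qquad\text{and}\qquad K'(z)=\frac{2\alpha z}{1-z^2}.$$
So Assumptions 2–4 hold.

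*Step 1: smoothness and upper bound.* Gamma laws are self-decomposable: for $0<\theta<1$, $G$ has the law of $\theta G$ plus an independent variable. Hence $S_l$ has the law of $\rho^{l-1}Z$ plus an independent variable. Here $Z$ is a gamma variable of shape $l\alpha$ in the first case, and a difference of two independent such variables in the second. Let $f$ be the density of $Z$.

In the first case, $f^{(s)}/f$ is a polynomial of degree at most $s$ in $1/x$. If $2s<l\alpha$, it is square integrable under $f$, and integration by parts leaves no boundary term. So $I_s(Z)<\infty$.

In the second case, the Fourier transform of $f$ is $(1+u^2)^{-l\alpha}$. For large $l$, the density $f$ is continuous and positive, and $f^{(s)}\in L^2(\mathbb R)$ for $s\le2l\alpha-1$. For $x>0$,
$$f(x)=Ce^{-x}\int_0^\infty(x+y)^{l\alpha-1}y^{l\alpha-1}e^{-2y}\,dy,$$
which shows that $f^{(s)}/f$ is bounded on $|x|\ge1$. So $I_s(Z)<\infty$ for $s\le 2l\alpha-1$.

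By (9) below, $I_s(S_l)$ is finite for the same values of $s$. Lemma 3, with $l\to\infty$, gives smoothness $\beta$ in both cases. The upper bound in (3) follows from Theorem 2.

*Step 2: a bound on each coefficient.* Let $c$ be a unit vector supported on $\{1,\dots,n\}$, and put $\Lambda=\|\mathcal Uc\|$. We claim that
$$|c_k|\le\Lambda\exp(\beta\chi k^2/2+Ck)\qquad(1\le k\le n).\tag{6}$$

In the first case, (2) holds for $z\le0$. The Cauchy–Schwarz inequality gives
$$|F_c(z)|\le\Lambda\frac{M_Y(2z)^{1/2}}{M_Y(z)}=\Lambda\prod_{j\ge0}\frac{(1+\rho^j|z|)^\alpha}{(1+2\rho^j|z|)^{\alpha/2}}\le\Lambda\prod_{j\ge0}(1+\rho^j|z|)^{\alpha/2}.$$
In the second case, for imaginary $z$,
$$|F_c(z)|\le\frac{\Lambda}{M_Y(z)}=\Lambda\prod_{j\ge0}(1+\rho^{2j}|z|^2)^\alpha .$$

To treat the two cases together, set $y_j=\rho^{qj/2}$ and
$$\Psi(w)=F_c(w^{2/q})=q\alpha\sum_{k\le n}c_k\frac{(y_kw)^{2/q}}{1-y_k^2w^2},\qquad \Omega(w)=\prod_{j\ge0}(1+y_jw)^{2\beta/q}.$$
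The function $\Omega$ is analytic on $\operatorname{Re}w\ge0$, where $|\Omega|\ge1$. The two bounds above both read
$$|\Psi(w)|\le\Lambda|\Omega(w)|\qquad(\operatorname{Re}w=0).\tag{7}$$

The Blaschke product $\mathcal B(w)=\prod_{k=1}^n(1-y_kw)/(1+y_kw)$ has modulus one on the imaginary axis. It cancels the poles of $\Psi$ in the right half-plane. Thus $\Psi\mathcal B/\Omega$ is bounded and analytic there, and the maximum principle gives $|\Psi\mathcal B|\le\Lambda|\Omega|$ on that half-plane.

At $w=1/y_k$ we have
$$|(\Psi\mathcal B)(1/y_k)|=\frac{q\alpha|c_k|}4\prod_{i\ne k}\frac{|y_k-y_i|}{y_k+y_i}\ge\frac{q\alpha|c_k|}4\prod_{l\ge1}\Big(\frac{1-y_l}{1+y_l}\Big)^2 .$$
The last product is a positive constant. Also $\log\Omega(1/y_k)=\beta\chi k^2/2+O(k)$. This proves (6).

*Step 3: lower bound.* Put $m=\lfloor nq/(q+\beta)\rfloor$ and $N=n-m$. Let $\Delta$ be a short initial segment of the negative real axis in the first case, and of the positive imaginary axis in the second. The function $K'$ is bounded on the corresponding ray. Since $|\Omega(w)|\le\Omega(|w|)$, inequality (7) gives
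$$|F_c(\rho^{-m}z)|\le\Lambda\,\Omega(1/y_m)\qquad(z\in\Delta).$$
We subtract the terms with $k\le m$, which are controlled by (6), and obtain
$$\sup_{z\in\Delta}\Big|\sum_{i=1}^Nc_{m+i}K'(\rho^iz)\Big|\le\Lambda\exp(\beta\chi m^2/2+Cn).$$
Lemma 5(2) now bounds $(c_{m+1},\dots,c_n)$, while (6) bounds $(c_1,\dots,c_m)$. Together they give
$$1=|c|\le\Lambda\exp\Big(\frac\chi2(\beta m^2+qN^2)+o(n^2)\Big),$$
uniformly in $c$. Finally, $\beta m^2+qN^2=n^2q\beta/(q+\beta)+O(n)$. This bounds $s_n$ from below, and Lemma 1 completes the proof. ∎

#### Proof of Corollary 1

Lemma 4 with $r=1$ gives $\|U_j\|\le C\rho^j$. Since $R_i=\sum_{j\ge i}a_{j-i}U_j$, we get $\|R_i\|\le C\rho^i$.

The nonzero eigenvalues of $\Sigma_p$ are those of the operator $\sum_{i\le p}R_i\otimes R_i$. By Weyl's inequality, uniformly in $n\le p$,
$$0\le\lambda_n-\lambda_n(\Sigma_p)\le\sum_{i>p}\|R_i\|^2\le C\rho^{2p}=o(t).$$
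The same argument gives $\lambda_{p+1}=o(t)$. With probability tending to one, $\hat k$ therefore lies between $\#\{n:\lambda_n>2t\}$ and $\#\{n:\lambda_n>t/2\}$. Theorems 2 and 3 give the stated equivalent for both counts. ∎

#### Proof of Lemma 1

Define $(\mathcal Ac)_j=\sum_{1\le i\le j}c_ia_{j-i}$. For $c$ supported on $\{1,\dots,p\}$,
$$c^\top\Sigma_pc=\Big\|\sum_ic_iR_i\Big\|^2=\|\mathcal U\mathcal Ac\|^2.\tag{8}$$
On power series, $\mathcal A$ is multiplication by $\sum a_jz^j$. By Assumption 1, it is bounded on $\ell^2$ and has a bounded inverse. The operator $\mathcal U$ is bounded, and finitely supported sequences are dense. The claim follows from the Courant–Fischer formula. ∎

#### Proof of Lemma 2

It suffices to obtain $|a_i|\ge C^{-1}\rho^i$ and $\big||a_i|-|a_j|\big|\ge C^{-1}\rho^i$ for $i\in J$ and $j>i$. If $\omega\in\{0,\pi\}$, all large $i$ qualify. For an AR(1) process, all $i$ do.

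Otherwise, put $h(x)=|A\cos x|$. Choose $\eta>0$ such that $\{h<2\eta\}$ occupies a fraction less than $\delta/2$ of the circle. Choose $L$ such that $|a_{i+l}|\le\eta\rho^i/2$ for all $i$ and all $l>L$.

For $1\le l\le L$, the function $h(x)-\rho^lh(x+l\omega)$ has finitely many zeros, because $\cos x\pm\rho^l\cos(x+l\omega)$ are nonzero trigonometric polynomials. Hence there is a finite union of arcs, occupying a fraction at least $1-\delta$ of the circle, on which $h\ge2\eta$ and these $L$ functions are bounded away from zero.

Let $J$ be the set of large $i$ for which $i\omega+\vartheta$ lies in this union. It satisfies both inequalities, and Weyl's equidistribution theorem gives its density. ∎

#### Proof of Lemma 3

If $I_r(Z)<\infty$, the Riesz theorem gives a function $H$ with $\mathbb EH(Z)^2=I_r(Z)$ and $\mathbb Eh^{(r)}(Z)=\mathbb E[h(Z)H(Z)]$ for $h\in C_b^\infty$. Let $Z'$ be independent of $Z$, and let $\tilde H$ be the corresponding function for $I_s(Z')$. Then
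$$\mathbb Eh^{(r+s)}(Z+Z')=\mathbb E[h(Z+Z')H(Z)\tilde H(Z')].$$
This gives the first of the following rules, and the other two are immediate:
$$I_{r+s}(Z+Z')\le I_r(Z)I_s(Z'),\qquad I_r(aZ)=a^{-2r}I_r(Z),\qquad I_0(Z)=1.\tag{9}$$

For the first claim, let $\beta'<b$ and choose $\delta$ with $\beta'<b(1-\delta)$. Put $k=\lceil r/b\rceil$. The first $k$ elements of $J$ satisfy $j_i\le i/(1-\delta)+o(r)$, so they are less than $\lceil r/\beta'\rceil$ for large $r$. Distribute $s\le r$ derivatives among these lags, with at most $b$ on each. By (4) and (9),
$$I_s\big(S_{\lceil r/\beta'\rceil}\big)\le C^k\prod_{i\le k}\rho^{-2bj_i}\le\exp\Big(\frac{\chi r^2}{b(1-\delta)}+o(r^2)\Big),$$
as required.

For the second claim, $S_{kl}$ is a sum of independent copies of $S_l$ multiplied by $\tau^{il}$, $0\le i<k$. The same argument gives $I_s(S_{kl})\le\exp(\chi r^2l/b+O(r))$ for $s\le r$. Since $kl=rl/b+O(1)$, the claim follows. ∎

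#### Proof of Lemma 4

By (9), $I_s(Y_0)<\infty$ for $s\le r$. Let $H_s\in L^2(\sigma(Y_0))$ satisfy $\mathbb Eh^{(s)}(Y_0)=\mathbb E[h(Y_0)H_s]$ for $h\in C_b^\infty$.

*Step 1: one innovation.* Define the Appell polynomials of $\varepsilon$ by $\sum_sQ_s(x)z^s=e^{zx}/M(z)$. Then $Q_0=1$ and, for $s\ge1$,
$$Q_s'=Q_{s-1},\qquad\mathbb EQ_s(\varepsilon)=0,\qquad\mathbb E[\varepsilon Q_s(\varepsilon)]=g_s .$$
For $u\in C_b^\infty$, put $\tilde u=u-\sum_{s<r}\mathbb E[u^{(s)}(\varepsilon)]Q_s$. Its derivatives of orders $0,\dots,r-1$ have mean zero, and $\tilde u^{(r)}=u^{(r)}$. Applying the Poincaré inequality $r$ times gives $\|\tilde u(\varepsilon)\|\le C_P^{r/2}\|u^{(r)}(\varepsilon)\|$. Hence
$$\Big|\mathbb E[\varepsilon u(\varepsilon)]-\sum_{1\le s<r}g_s\mathbb Eu^{(s)}(\varepsilon)\Big|=|\mathbb E[\varepsilon\tilde u(\varepsilon)]|\le(vC_P^{\,r})^{1/2}\|u^{(r)}(\varepsilon)\|.\tag{10}$$

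*Step 2: the whole sum.* Write $Y_0=S_m+a_j\varepsilon_{-j}+W$, where the three terms are independent. Fix $h\in C_b^\infty$ and a value $w$ of $W$, and take $u(x)=\mathbb Eh(S_m+a_jx+w)$. By the definition of $I_r$,
$$u^{(r)}(x)^2\le a_j^{2r}I_r(S_m)\,\mathbb Eh(S_m+a_jx+w)^2 .$$
We insert this in (10), integrate over $w$ and use Jensen's inequality. This yields
$$\Big|\mathbb E\Big[h(Y_0)\Big(U_j-\sum_{1\le s<r}g_sa_j^sH_s\Big)\Big]\Big|\le\big(vC_P^{\,r}I_r(S_m)\big)^{1/2}|a_j|^r\,\|h(Y_0)\|.$$
The variables $h(Y_0)$ are dense in $L^2(\sigma(Y_0))$, so the lemma follows. ∎

#### Proof of Lemma 5

**Part 1.** There is $R>0$ such that, for all unit vectors $c$, the function $F_c$ is analytic and bounded by $C$ on $|z|\le R$. We take $|z_0|\le R/2$.

Let $T$ be the Taylor polynomial of $F_c$ of degree $D=\lceil L\rceil N^3$. Cauchy's estimates give $|F_c-T|\le C2^{-D}$ on $\Delta$. Markov's inequality states that $\sup_\Delta|P'|\le(2D^2/|z_0|)\sup_\Delta|P|$ for every polynomial $P$ of degree at most $D$. Applying it $s$ times, we get
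$$|F_c^{(s)}(0)|=|T^{(s)}(0)|\le(2D^2/|z_0|)^s\Big(\sup_\Delta|F_c|+C2^{-D}\Big).$$
Since $F_c^{(s)}(0)=s!\,g_s\sum_jc_ja_j^s$ and $s\le LN$, the claim follows.

**Part 2.** Let $|c|=1$ and put $\Theta=\sup_\Delta|F_c|+2^{-N^3}$. Fix $l_0$ such that $g_{1+ql}\ne0$ for $l\ge l_0$, and put $d_k=c_{j_k}a_{j_k}x_{j_k}^{l_0}$. Part 1 and Assumption 4 give
$$\Big|\sum_{k\le N}d_kx_{j_k}^l\Big|\le e^{o(N^2)}\Theta\qquad(0\le l<N).$$
We combine these inequalities with the coefficients of the polynomial $\prod_{i\ne k}(x-x_{j_i})$, whose absolute values sum to at most $C^N$. This isolates $d_k$:
$$|d_k|\prod_{i\ne k}|x_{j_k}-x_{j_i}|\le e^{o(N^2)}\Theta .$$
By (4), the product is at least $C^{-N}\prod_{i\le N}\rho^{qj_i}$. Also $|d_k|\ge C^{-N}|c_{j_k}|$, because $j_N=O(N)$. Therefore
$$\Theta\ge\exp\Big(-q\chi\sum_{i\le N}j_i-o(N^2)\Big).$$
The right side is $e^{-O(N^2)}$, so the term $2^{-N^3}$ in $\Theta$ is negligible. ∎
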